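# A short proof that the deep-discount formulation has constant integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deep-discount version of single-sink buy-at-bulk network design, demands in an undirected graph travel to one sink over cables of $k$ types. Each type has a fixed price and a rate per unit of flow. Garg, Khandekar, Konjevod, Ravi, Salman and Sinha proved that the natural flow formulation has integrality gap $O(k)$, and Talwar improved this to a constant. We give a short, self-contained proof that the gap is at most 96, by a deterministic polynomial-time rounding. The rounding computes one minimum spanning tree per cable type, extends it by shortest paths, and sweeps the demand over it once. It needs no contracted balls, light approximate shortest-path trees or random sampling.

## 1 Introduction

### 1.1 Motivation

A firm that sends traffic to one central site can pay a fixed fee on a link in return for a lower rate there. It then pays to merge small flows, even at the price of a detour. Choosing the routes and the discounts is the *deep-discount* problem, a close relative of single-sink buy-at-bulk network design [14].

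The problem contains both the Steiner tree and the shortest-path tree problem, and a rounding of its linear relaxation has to reconcile the two. This paper shows that one rule is enough: a vertex forwards the demand it holds until that demand justifies the next discount.

### 1.2 Our results

We prove that the formulation of Garg et al. [4] has integrality gap at most 96, and that an integer solution within this factor can be found deterministically in polynomial time (Theorem 4.1). This contains their $O(k)$ gap and $O(k)$-approximation, as well as the constant gap of Talwar [15]. The model is that of [4], with the source constraint read as a bound on *net* outflow (see Section 4.2).

The contribution is the proof. It uses only linear programming, shortest paths and Kruskal's algorithm.

### 1.3 Previous work

Garg et al. [4] grow a tree outward from the sink, one cable type at a time. At each level they select disjoint balls and assign proxies. They contract the balls and the current tree, run a Steiner tree algorithm, and extend its output to the ball centers. Finally they convert the result into a light approximate shortest-path tree, or LAST [12]. An induction along each route bounds the routing cost. Talwar [15] refined this scheme to obtain a constant gap, and Friggstad et al. [3] extended his framework to facility location.

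Guha, Meyerson and Munagala [8] gave the first constant-factor approximation, by gathering demand bottom-up. Gupta, Kumar and Roughgarden [9] simplified this approach through random sampling and random redistribution of demand, and Grandoni and Rothvoß [7] reached a ratio of about 20.4. These analyses compare with the integer optimum. Van Zuylen [16] derandomized the sampling method with the help of linear programs.

The closest work in structure is that of Goel and Post [5]. They obtain independent *cores* from a rent-or-buy algorithm and join them with LASTs. Zhao and Xiao [17] have recently used the same construction.

Several of our ingredients come from this literature.

- Geometrically spaced cables, and gathering demand up to a threshold, are from [8].
- Charging the levels to the LP by geometric sums is from [4, 15]; see also [10, Lemma 2.5].
- Independent cores, and geometric decay as a way to absorb the displacement of demand, appear in [5].
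- Our selection of sources is the filtering of Lin and Vitter [13], in the form used in [2].
- Adding the flows of selected sources to the fractionally bought edges is familiar from the derandomization of sampling [11, 16].
- Lemma 6.1 is classical [1, 6]. We include its proof.

The simplification comes from two steps that we have not seen in this setting. In Lemma 6.2, a spanning tree is bounded in terms of its own length. This replaces the ball-cutting estimate, the contractions and the extension to the centers. In Lemma 6.3, a potential function pays for sweeping demand over an *arbitrary* sequence of trees containing the sink. This replaces the LASTs, the proxies and the induction along routes. Unlike the sampling method, it never returns demand to the sources.

### 1.4 Outline of the paper

Sections 2 to 4 describe the problem and the formulation, and state the theorem. Section 5 gives the rounding and Section 6 its analysis. Section 7 has closing remarks.

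## 2 Problem definition

### 2.1 The deep-discount problem

The input is a connected undirected graph $G=(V,E)$ with lengths $l_e\ge 0$, a sink $t$, and distinct sources $v_1,\dots,v_m\neq t$ with demands $\mathrm{dem}_j>0$. There are $k$ cable types, with prices and rates
$$0=p_0<p_1<\dots<p_{k-1},\qquad 1=r_0>r_1>\dots>r_{k-1}\ge 0 .$$
A cable of type $i$ that carries $x$ units across edge $e$ costs $(p_i+r_ix)\,l_e$. The goal is to bring all demand to $t$ at least cost.

We write $d$ for shortest-path distance, $d(v,X)$ for the distance from $v$ to the nearest vertex of $X$, and $l(T)$ for the length of a tree $T$. For $S\subseteq V$, let $\mathrm{mst}(S)$ be the length of a minimum spanning tree of $S$ under $d$.

### 2.2 Relation to buy-at-bulk

In the buy-at-bulk version, demands are integers and one buys copies of cables with cost $c_i$ and capacity $u_i$, where $c_0=u_0=1$. Setting $(p_i,r_i)=(c_i,c_i/u_i)$ for $i\ge1$ reduces it to the deep-discount problem with a loss of a factor 2 [4, Section 2.3]. Our proof does not use this reduction.

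## 3 Structure of solutions

The rounding may lay several cables on one edge. A standard clean-up (compare [4, Section 3]) turns its output into a tree.

**Lemma 3.1** *Suppose all demand is routed to $t$, possibly with several separately paid cables on an edge. In polynomial time one can find a solution of no greater cost that routes along a tree, with one cable per edge and with types non-decreasing along every route.*

*Proof.* On each cabled edge keep only a cable of lowest rate. Reroute along a shortest-path tree to $t$ in the cabled subgraph, weighting each edge by its length times its rate. Then give each tree edge, with flow $x$, the smallest type $i$ that minimizes $p_i+r_ix$. No step raises the cost.

The flow $x$ is non-decreasing towards $t$. So is the chosen type, because for $i<q$ the difference $(p_q+r_qx)-(p_i+r_ix)$ decreases in $x$. ∎

## 4 Linear program formulation

### 4.1 Overview of the algorithm

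For each $i$ we extract from the fractional solution a tree $T_i$ containing $t$, called a *core*. The fractional cables of types at least $i$ pay for its length. The fractional flow on types below $i$ pays for the distances from the sources to it. The cores need not be nested.

We then move the demand in rounds. In round $i$ it travels towards $T_i$ on type $i-1$, and along $T_i$ on type $i$. It stops wherever its size reaches $p_i/r_i$.

### 4.2 Integer program formulation

Let $A$ contain both orientations of every edge. Let $\delta^+(U)$ and $\delta^-(U)$ be the sets of arcs leaving and entering $U$. The variable $z_e^i$ installs type $i$ on arc $e$, and $f^j_{e,i}$ is the fraction of demand $j$ that uses it. For $X\subseteq A$ put $f^j_{\ge q}(X)=\sum_{e\in X}\sum_{i\ge q}f^j_{e,i}$, and let $f^j=f^j_{\ge0}$.

The program of [4] minimizes the sum of the *building cost* and the *routing cost*,
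$$B=\sum_{e\in A}\sum_i p_i\,l_e\,z_e^i,\qquad R=\sum_j \mathrm{dem}_j\sum_{e\in A}\sum_i r_i\,l_e\,f^j_{e,i},$$
subject to
$$
\begin{array}{lll}
\text{(i)} & f^j(\delta^+(v_j))-f^j(\delta^-(v_j))\ge 1 & \text{for all } j,\\
\text{(ii)} & f^j(\delta^-(v))=f^j(\delta^+(v)) & \text{for all } j \text{ and } v\ne v_j,t,\\
\text{(iii)} & f^j_{\ge q}(\delta^-(v))\le f^j_{\ge q}(\delta^+(v)) & \text{for all } j,q \text{ and } v\ne v_j,t,\\
\text{(iv)} & f^j_{e,i}\le z^i_e & \text{for all } j,e,i,\\
\text{(v)} & \sum_i z_e^i\ge 1 & \text{for all } e,\\
\text{(vi)} & z,f\ge0 \text{ and integral.} &
\end{array}
$$
The linear relaxation drops integrality.

In [4], constraint (i) is printed without the inflow term. Net outflow is what that paper intends and uses. Otherwise a two-arc cycle through $v_j$ would be feasible, and no flow would need to reach $t$.

A tree as in Lemma 3.1 gives a feasible 0/1 solution. Orient it towards $t$ and put the free type 0 on all other arcs. Constraint (iii) holds because types do not decrease along routes.

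**Theorem 4.1** *Given a feasible solution of the linear relaxation with building cost $B$ and routing cost $R$, one can find in deterministic polynomial time an integer solution, routed along a tree, of cost at most $96B+64R$. Hence the integrality gap is at most 96, and rounding an optimal fractional solution is a 96-approximation algorithm.*

## 5 The rounding algorithm

Fix a feasible fractional solution $(z,f)$. We use only (i), (ii), (iv) and non-negativity.

### 5.1 Pruning the cables

Round every positive price up to an integer power of 2, and every positive rate up to an integer power of 4. While some type has price and rate both at least those of another remaining type, delete it and add its $z$- and $f$-variables to those of the other type.

This preserves (i), (ii) and (iv), and the new costs satisfy $B'\le 2B$ and $R'\le 4R$. Type 0 survives, since it alone has price 0. Any network of surviving types costs no more at the original prices and rates than at the rounded ones.

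From now on $k$, $p_i$, $r_i$, $z$ and $f$ refer to the pruned instance, with types in order of price. No survivor dominates another, so $p_i\ge 2p_{i-1}$ and $r_i\le r_{i-1}/4$. Hence, for $0\le q<k$,
$$\sum_{i=0}^{q}p_i\le 2p_q,\qquad \sum_{i=q}^{k-1}r_i\le \tfrac43\,r_q. \tag{1}$$

### 5.2 Building the cores

For $1\le i\le k$ define
$$Z_i=\sum_{e\in A}\sum_{q\ge i}l_e\,z_e^q,\qquad D_j^i=\sum_{e\in A}\sum_{q<i}l_e\,f^j_{e,q}.$$

**Selection.** Start with $S_i=\{t\}$. Scan the sources in non-decreasing order of $D_j^i$, and add $v_j$ to $S_i$ if $d(v_j,S_i)>4D_j^i$.

Replace the edges of a minimum spanning tree of $S_i$ by shortest paths, and let $T_i$ be a spanning tree of their union. Then $T_i$ contains $S_i$, and $l(T_i)\le\mathrm{mst}(S_i)$.

Commodity $j$ sends at least one unit from $v_j$ to $t$, so $D_j^k\ge d(v_j,t)$. Hence no source is selected for $i=k$, and $T_k=\{t\}$.

### 5.3 Sweeping the demand

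Extend $T_i$ by a shortest-path forest to a spanning tree $F_i$ of $G$, rooted at $t$. Thus stepping from a vertex outside $T_i$ to its parent reduces the distance to $T_i$ by the length of the step.

Each vertex $v$ holds a *load* $w(v)$, initially its demand (zero if it is not a source). Set $r_k=0$ and $p_k=1$, for use in the following test.

**Sweep.** In rounds $i=1,\dots,k$, visit the vertices $v\ne t$ of $F_i$, children before parents. If $w(v)>0$ and $r_i\,w(v)<p_i$, move the whole load of $v$ to its parent on a new cable. The cable has type $i$ if the edge is in $T_i$, and type $i-1$ otherwise.

In round $k$ every positive load passes the test, so all demand reaches $t$. No cable of type $k$ is requested, since $T_k$ has no edges.

Finally, restore the original cable types and apply Lemma 3.1. There are at most $k|V|$ moves, and the whole algorithm runs in polynomial time.

## 6 Analysis

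### 6.1 Length of the cores

We begin with the classical comparison between spanning trees and fractional Steiner trees.

**Lemma 6.1** *Let $t\in S\subseteq V$. Let $y\ge0$ be arc weights with $y(\delta^+(U))\ge1$ for every $U\subseteq V\setminus\{t\}$ that meets $S$. Then $\mathrm{mst}(S)\le 2\sum_{e\in A}l_ey_e$.*

*Proof.* For $s\ge0$, join two points of $S$ when their distance is at most $2s$. Let $N(s)$ count the components that do not contain $t$. By Kruskal's algorithm, a minimum spanning tree has exactly $N(s)$ edges longer than $2s$. Hence $\mathrm{mst}(S)=2\int_0^\infty N(s)\,ds$.

For each of these components $K$, let $U_K=\{v\in V:d(v,K)\le s\}$. Distinct components are more than $2s$ apart, so the sets $U_K$ are disjoint and miss $t$. Therefore $N(s)\le\sum_K y(\delta^+(U_K))$, and each arc occurs at most once in this sum.

If $e=(u,v)$ leaves $U_K$, then
$$d(u,S)=d(u,K)\le s<d(v,K)\le d(u,S)+l_e .$$
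So $e$ occurs only for $s$ in an interval of length $l_e$. Integrating over $s$ proves the lemma. ∎

**Lemma 6.2** *For all $i$ and $j$, we have $d(v_j,T_i)\le 4D_j^i$ and $l(T_i)\le 4Z_i$.*

*Proof.* The first bound is immediate from the selection rule.

A selected source $v_j$ is more than $4D_j^i$ away from every other point of $S_i$. For earlier points, this is the test that $v_j$ passed. A later point $v_h$ is at distance more than $4D_h^i\ge4D_j^i$. Root a minimum spanning tree of $S_i$ at $t$, and charge each selected source to its parent edge. This gives
$$\sum_{v_j\in S_i}D_j^i\le\tfrac14\,\mathrm{mst}(S_i).$$

Now let
$$y_e=\sum_{q\ge i}z_e^q+\sum_{v_j\in S_i}\sum_{q<i}f^j_{e,q}.$$
By (iv), $y\ge f^j$ on every arc for each selected $v_j$. By (i) and (ii), $f^j(\delta^+(U))\ge1$ whenever $U$ contains $v_j$ but not $t$. So Lemma 6.1 applies, and
$$\mathrm{mst}(S_i)\le 2Z_i+2\sum_{v_j\in S_i}D_j^i\le 2Z_i+\tfrac12\,\mathrm{mst}(S_i).$$
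Hence $l(T_i)\le\mathrm{mst}(S_i)\le4Z_i$. ∎

### 6.2 Cost of the sweep

**Lemma 6.3** *The total cost of the sweep, building and routing together, is at most*
$$6\sum_{i=1}^{k-1}p_i\,l(T_i)+3\sum_j\mathrm{dem}_j\sum_{i=1}^{k}r_{i-1}\,d(v_j,T_i).$$

*Proof.* Every load $w$ that moves in round $i$ satisfies
$$p_{i-1}\le r_{i-1}w\qquad\text{and}\qquad r_iw<p_i. \tag{2}$$
The second inequality is the test for moving. The first holds for $i=1$ because $p_0=0$. For $i>1$, note that within a round a vertex receives nothing after its turn. So every positive load left outside $t$ by round $i-1$ failed the test of that round, and thus satisfies the first inequality. In round $i$ these loads may merge, but they never split.

During round $i$ we use the potential
$$\Phi=3\sum_{v\in V}w(v)\sum_{q=i}^{k}r_{q-1}\,d(v,T_q).$$
It is non-negative, and its initial value is the second term in the lemma. Passing to the next round drops terms and so cannot increase it.

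Suppose that load $w$ crosses edge $e$ in round $i$. Its distance to each core changes by at most $l_e$. By (1), the terms with $q>i$ therefore grow by at most $3wl_e\cdot\frac43r_i=4r_iwl_e$ in total. There are two cases.

- If $e\notin T_i$, the terms with $q=i$ fall by $3r_{i-1}wl_e$. By (2) and $4r_i\le r_{i-1}$,
$$\text{cost}+\Delta\Phi\le(p_{i-1}+r_{i-1}w+4r_iw-3r_{i-1}w)\,l_e\le0 .$$
- If $e\in T_i$, the terms with $q=i$ do not change. By (2),
$$\text{cost}+\Delta\Phi\le(p_i+r_iw+4r_iw)\,l_e\le6p_il_e .$$

Each edge is crossed at most once per round. Summing over all moves proves the lemma. ∎

### 6.3 Total cost

*Proof of Theorem 4.1.* Exchanging the order of summation and using (1),
$$\sum_{i=1}^{k-1}p_iZ_i=\sum_{e,q}l_e z_e^q\sum_{i=1}^{q}p_i\le2B',$$
$$\sum_j\mathrm{dem}_j\sum_{i=1}^kr_{i-1}D_j^i=\sum_{j,e,q}\mathrm{dem}_j\,l_ef^j_{e,q}\sum_{i=q}^{k-1}r_i\le\tfrac43R'.$$
By Lemmas 6.2 and 6.3, the sweep costs at most
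$$6\cdot4\cdot2B'+3\cdot4\cdot\tfrac43R'=48B'+16R'\le96B+64R.$$
Lemma 3.1 turns it into a feasible integer solution on a tree, at no greater cost. ∎

## 7 Conclusion

### 7.1 Separate bounds

Garg et al. also bound the building and routing costs separately. When $B,R>0$, such bounds follow from Theorem 4.1. Multiply all prices by $\lambda=R/B$, which leaves the constraints unchanged, and round. If the output has costs $\hat B$ and $\hat R$ at the original prices, then
$$\lambda\hat B+\hat R\le96\lambda B+64R=160R.$$
Hence $\hat B\le160B$ and $\hat R\le160R$ hold simultaneously.

On the way to their theorem, Garg et al. bound the routing cost of each individual source. Our argument bounds only the total, which is all that the theorem needs.

### 7.2 Open questions

We chose the constants to keep the arithmetic short, and better approximation ratios are known [7]. The proof does not determine the exact integrality gap. It would also be interesting to know whether a sweep can replace the LASTs in the theorem of Goel and Post [5], where one tree must serve all concave cost functions at once.
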